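# Optimal Relative-Error Matrix Completion from a Few Columns and Arbitrarily Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Yi and Zhang (2018) studied matrix completion when $d$ random columns are seen in full and every other column is seen at $s$ random positions, with arbitrary dependence between the positions in different columns. They proved exact recovery for low-rank matrices and an additive error bound under Gaussian noise. We prove a relative error bound in the same model, with no assumption on the noise. For every $m\times n$ matrix $M$ whose top $r$ singular vectors are $\mu$-incoherent, our algorithm achieves $\|M-\hat M\|_F^2\le(1+\epsilon)\|M-M_r\|_F^2$ with probability $1-\delta$, using

$$d=O\big(\mu r(\ln r+\epsilon^{-1}\ln(1/\delta))\big),\qquad s=O\big(\mu r(\ln n+\epsilon^{-1}\ln(1/\delta))\big).$$

When all columns share their positions, $\ln n$ improves to $\ln r$. Matching lower bounds show that each of the two budgets is optimal in all of these parameters.

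## 1 Introduction

Matrix completion asks for an estimate of $M\in\mathbb R^{m\times n}$ from a small part of its entries. The classical theory draws these entries independently. Wan, Yi and Zhang (2018) proposed a model with much weaker independence, in which the learner sees

$$\text{all entries of }d\text{ independently drawn columns, and}\tag{1a}$$

$$\text{the entries of each column }j\text{ at a list }\mathcal O_j\text{ of }s\text{ independently drawn rows.}\tag{1b}$$

The family of lists is independent of the columns in (1a), but its joint distribution is otherwise arbitrary. For instance, all lists may coincide, so that the data are just $d$ columns and $s$ rows.

Let $M_r$ be the best rank-$r$ approximation of $M$, and let $\mu$ be the incoherence parameter. Wan et al. prove two theorems. The first gives exact recovery when $M$ has rank $r$, with $d=O(\mu r\ln(r/\delta))$ and $s=O(\mu r\ln(rn/\delta))$ under uniform sampling. The second concerns a rank-$r$ matrix plus i.i.d. Gaussian noise. It gives

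$$\|M-\hat M\|_F^2\le\|M-M_r\|_F^2+\epsilon\|M\|_F^2$$

with $d=O(r\mu(M)\ln(1/\delta)/\epsilon^2)$ and $s=O(\mu r^2\ln^2(rn/\delta)/\epsilon)$, where $\mu(M)$ measures the spread of the column norms. The additive term does not shrink with the noise.

We replace both theorems by the single guarantee

$$\|M-\hat M\|_F^2\le(1+\epsilon)\|M-M_r\|_F^2,\tag{2}$$

and determine up to constants the values of $d$ and $s$ that it requires. Only the top $r$ singular vectors need to be incoherent. The residual $M-M_r$ may be deterministic and concentrated on a few entries, and no spectral gap is assumed.

The main obstacle is that the leading singular vectors of the sampled columns can be coherent even when those of $M$ are not. Our algorithm therefore learns a fractional projection in place of a subspace:

1. From the full columns, it computes a matrix $0\preceq\hat P\preceq I$ that has small diagonal and captures nearly as much of $M$ as the top $r$ singular vectors do.
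2. It recovers each remaining column by a robust ridge regression defined by $\hat P$.

## 2 Related Work

**Matrix Completion.** With independent uniform entries, order $\mu rn\ln n$ observations are necessary for exact recovery (Candès and Tao, 2010). They are now also known to suffice (Hariri, 2026a; Yan et al., 2026). Observing whole rows and columns replaces $\ln n$ by $\ln r$ (Xu et al., 2015; Balcan and Zhang, 2016), which is optimal among nonadaptive designs (Hariri, 2026b). These statements concern exactly low-rank matrices.

For full-rank matrices, Zhang et al. (2019) and Kelner et al. (2023) bound the error by a multiple of the noise. They use independent entries, and the multiple grows with the inverse sampling rate or with $r$. Wang and Singh (2015) obtain relative error under Gaussian noise by sampling adaptively over several passes, with polynomial dependence on $1/\delta$.

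**Low-Rank Matrix Approximation.** Relative-error CUR decompositions are due to Drineas et al. (2008). Boutsidis and Woodruff (2014) need only $O(r/\epsilon)$ rows and columns, but read the whole matrix. Chiu and Demanet (2013) give spectral-norm bounds for uniformly sampled rows and columns.

The closest guarantee to (2) that we know is that of Mackey et al. (2015) for the generalized Nyström method, which applies when all lists coincide. It uses $d=O(\mu r\ln n\ln(1/\delta)/\epsilon^2)$ columns and $s=O(\mu' d\ln m\ln(1/\delta)/\epsilon^2)$ rows. Here $\mu'$ is the coherence of the span of the sampled columns, which is not controlled by $\mu$. Their comparison matrix need not be $M_r$, but the guaranteed success probability stays below $0.8$. For comparison with $M_r$, we reduce $\epsilon^{-2}$ and $\epsilon^{-4}$ to $\epsilon^{-1}$, remove $\mu'$ and the logarithms of the dimensions, and allow any confidence level.

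**Techniques.** Our penalty is of the matrix-fractional type studied by Argyriou et al. (2008) and McDonald et al. (2016). McCoy and Tropp (2011) earlier controlled leverage by semidefinite programming. Retaining part of the strong convexity to obtain a fast rate is the idea of Q-aggregation (Dai et al., 2012). Our removal of columns follows the filtering method of Diakonikolas et al. (2016). Our selection among iterates is the Nemirovsky–Yudin median, as used by Hsu and Sabato (2016). The analysis adapts the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013), and measures errors in the norm behind Grothendieck–Pietsch factorization (see Le et al., 2017).

## 3 Main Results

We write $B_{(i)}$ and $B^{(j)}$ for the rows and columns of a matrix $B$, and $\mathbf m_j=M^{(j)}$. For a set $K$, the matrix $B_K$ is $B$ with the columns outside $K$ set to zero. Let $M_r=\bar U\bar\Sigma\bar V^T$ be a truncated SVD.

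We allow both draws to be non-uniform. The columns in (1a) follow a known distribution $p$ on $[n]$, and the rows in (1b) follow a known distribution $\pi$ on $[m]$, both with positive entries. The only assumption on $M$ is

$$\|\bar U_{(i)}\|_2^2\le\kappa_U\pi_i\quad(i\in[m]),\qquad\|\bar V_{(j)}\|_2^2\le\kappa_Vp_j\quad(j\in[n]).\tag{3}$$

Summing shows that $\kappa_U,\kappa_V\ge r$. Under uniform sampling, $\mu$-incoherence is (3) with $\kappa_U=\kappa_V=\mu r$.

### 3.1 The Proposed Algorithm

For $0\preceq P\preceq I$, define

$$\Gamma_P(X)=\sup_W\big\{2\langle W,X\rangle-\operatorname{tr}(W^TPW)\big\}-\|X\|_F^2.\tag{4}$$

This equals $\operatorname{tr}(X^TP^\dagger X)-\|X\|_F^2\ge0$ if the range of $X$ lies in that of $P$, and $+\infty$ otherwise. Given $A\in\mathbb R^{m\times d}$, consider

$$\begin{aligned}\min_{X,P,Q}\quad&f(X,P,Q)=\|A-X\|_F^2+\tfrac14\Gamma_P(X)+\tfrac14\Gamma_Q(X^T)\\ \text{s.t.}\quad&0\preceq P\preceq I_m,\quad\operatorname{tr}P\le r,\quad P_{ii}\le\kappa_U\pi_i\quad(i\in[m]),\\&0\preceq Q\preceq I_d,\quad Q_{tt}\le2\kappa_V/d\quad(t\in[d]).\end{aligned}\tag{5}$$

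By (4), the function $f-\frac12\|X\|_F^2$ is jointly convex. Schur complements turn (5) into a semidefinite program with blocks of order $O(m+d)$. To *solve* (5) means to find a feasible point whose value is at most $1+1/d$ times the minimum.

For the second step, let $\hat P\succeq0$ and $\phi_i=\hat P^{1/2}\mathbf e_i$. Given a vector $\mathbf x$ observed at a list $O$, define the affine map

$$\Psi_O(\mathbf w)=\hat P\mathbf w+\frac1{|O|}\sum_{i\in O}\frac{x_i-\phi_i^T\mathbf w}{\pi_i}\,\phi_i.$$

**Algorithm 1.** *Input:* $r,\kappa_U,\kappa_V,\delta$ and the observations. Put $q=\lceil\ln(7/\delta)\rceil$.

1. Let $j_1,\dots,j_d$ be the fully observed columns, and set $A^{(t)}=\mathbf m_{j_t}/\sqrt{p_{j_t}}$.
2. Repeat $20q$ times: solve (5), and if $X\ne A$, draw $t$ with probability proportional to $\|(A-X)^{(t)}\|_2^2$ and set $A^{(t)}=0$.
3. Solve (5) once more and set $\hat P=5P(I+4P)^{-1}$.
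4. For each remaining column $\mathbf x=\mathbf m_j$:
   - Split $\mathcal O_j$ into consecutive lists $O_0,\dots,O_{2q-1}$, with $|O_t|=\lfloor s/(4q)\rfloor$ for $t\ge1$.
   - Let $\mathbf w_0$ be the fixed point of $\Psi_{O_0}$ if there is exactly one, and $0$ otherwise.
   - Set $\mathbf w_t=\Psi_{O_t}(\mathbf w_{t-1})$ for $1\le t\le2q-1$.
   - Among these $2q-1$ iterates, choose the center $\hat{\mathbf w}$ that needs the smallest radius to cover $q$ of them. Set $\hat{\mathbf m}_j=\hat P^{1/2}\hat{\mathbf w}$.
5. Output $\hat M=[\hat{\mathbf m}_1,\dots,\hat{\mathbf m}_n]$, with the fully observed columns copied.

The algorithm needs neither $\epsilon$, nor the noise level, nor the joint distribution of the lists.

### 3.2 Theoretical Guarantees

We say that there are *$h$ patterns* if the columns can be split into $h$ fixed groups, with one common list in each group. This always holds with $h=n$.

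**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $M$ satisfy (3), let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that there are $h$ patterns. If*

$$d\ge C\kappa_V\Big(\ln r+\frac{\ln(1/\delta)}\epsilon\Big),\qquad s\ge C\kappa_U\Big(\ln(rh)+\frac{\ln(1/\delta)}\epsilon\Big),\tag{6}$$

*then the output of Algorithm 1 satisfies (2) with probability at least $1-\delta$.*

If $M$ has rank $r$, then (2) means exact recovery. Taking $\epsilon=1$, uniform $\pi$, $\kappa_U=\mu r$ and $\kappa_V=\mu r/(n\min_jp_j)$ gives the sample sizes in Theorem 1 of Wan et al., up to constants. The same number of observations thus yields a constant-factor approximation of a full-rank matrix.

If $p$ and $\pi$ dominate a constant multiple of the normalized rank-$r$ leverage scores, then $\kappa_U,\kappa_V=O(r)$. In that case Theorem 1 applies to every matrix.

Each term in (6) is necessary.

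**Theorem 2.** *Let $p$ and $\pi$ be uniform, $\epsilon\in(0,1]$, $0<\delta\le1/16$, $\kappa_U,\kappa_V\ge4r$, $m\ge\kappa_U/\epsilon$ and $n\ge\kappa_V/\epsilon$. Suppose that a possibly randomized estimator achieves (2) with probability at least $1-\delta$ for every $M$ satisfying (3).*

1. *If $d\le n/2$ and there are $h$ nonempty groups with independent lists, then*
$$s\ge\frac{\kappa_U}{30}\Big(\ln(rh)+\frac{\ln(1/\delta)}\epsilon\Big).$$
2. *If $s\le m/2$ and all columns share one list, then*
$$d\ge\frac{\kappa_V}{30}\Big(\ln r+\frac{\ln(1/\delta)}\epsilon\Big).$$

The model permits both of these joint distributions. Hence neither budget in (6) can be reduced by more than a constant factor, even if the other is raised to half the dimension.

We next specialize to the noise model of Wan et al.

**Corollary 1.** *Let $2r\le m\le n$ and $M=L_0+R$, where $L_0$ is $\mu$-incoherent of rank $r$ and $R$ has i.i.d. centered Gaussian entries of any positive variance. Under uniform sampling, the conclusion of Theorem 1 holds with probability at least $1-2\delta$ for $\kappa_U=\kappa_V=C'(\mu r+\ln(n/\delta))$, where $C'$ is an absolute constant.*

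Here $s=O(\mu r\ln^2(n/\delta)/\epsilon)$ suffices. This saves a factor $r$ over their Theorem 2 while replacing additive error by relative error. Our $d$ is linear rather than quadratic in $1/\epsilon$. For constant $\epsilon$ the two conditions on $d$ are incomparable, since theirs depends on the column norms.

**Remark (rank of the output).** We do not claim that $\hat M$ has rank $r$. The estimated columns can be confined to a space of dimension at most $50r/\epsilon$ by setting the eigenvalues of $\hat P$ below $\epsilon/10$ to zero. This preserves (7) below and multiplies the bound in Lemma 1 by at most $(1-\epsilon/10)^{-1}$. Since $(1+\epsilon/3)^2\le(1+\epsilon)(1-\epsilon/10)$, Theorem 1 remains valid.

## 4 Analysis

The upper bound rests on two lemmas, one for each step of the algorithm. Appendix A proves them.

### 4.1 Proof of Theorem 1

For large $C$, condition (6) makes $d/(\kappa_V(\ln r+q/\epsilon))$ and $s/(\kappa_U(\ln(rh)+q/\epsilon))$ exceed any prescribed absolute constant. We use this throughout. The definition of $\hat P$ gives $\hat P\preceq5P$ and

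$$0\preceq\hat P\preceq I,\qquad\operatorname{tr}\hat P\le5r,\qquad\hat P_{ii}\le5\kappa_U\pi_i.\tag{7}$$

Write $\ell(\mathbf x)=\mathbf x^T(I-\hat P)\mathbf x$.

**Lemma 1.** *With probability at least $1-5e^{-q}$,*

$$\sum_{j=1}^n\ell(\mathbf m_j)\le(1+\epsilon/3)\|M-M_r\|_F^2.$$

**Lemma 2.** *Fix $\hat P$ satisfying (7), and let $\mathcal O$ be a list of $s$ independent draws from $\pi$. There is an event $\mathcal G$, determined by $\hat P$ and $\mathcal O$ alone, with $\Pr(\mathcal G^c)\le e^{-q}/h$ and the following property. For every fixed $\mathbf x$, the estimate $\hat{\mathbf x}$ of step 4 satisfies*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(\|\mathbf x-\hat{\mathbf x}\|_2^2-(1+\epsilon/6)\ell(\mathbf x)\big)_+\Big]\le e^{-q}\,\frac\epsilon6\,\ell(\mathbf x).$$

Condition on steps 1–3, which are independent of the lists. We may suppose that step 4 is applied to all columns, since copying a column only lowers the error.

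There are at most $h$ different events $\mathcal G$, so they all hold with probability at least $1-e^{-q}$. Now sum the inequality of Lemma 2 over the columns, which requires no independence between lists. By Markov's inequality, the sum of the random variables in brackets is at most $\frac\epsilon6\sum_j\ell(\mathbf m_j)$ with probability at least $1-e^{-q}$. On these events and that of Lemma 1,

$$\|M-\hat M\|_F^2\le(1+\epsilon/3)\sum_j\ell(\mathbf m_j)\le(1+\epsilon/3)^2\|M-M_r\|_F^2.$$

This implies (2). The total failure probability is at most $7e^{-q}\le\delta$. ∎

### 4.2 Proof of Theorem 2

Put $k=\lceil2m/\kappa_U\rceil\le3m/\kappa_U$. As $rk\le3m/4$, there are disjoint sets $I_1,\dots,I_r\subset[m]$ of size $k$. Let $\mathbf u_a=\mathbf 1_{I_a}/\sqrt k$, and define $\mathbf v_a\in\mathbb R^n$ in the same way from $\kappa_V$.

The matrix $M_0=\sum_a\mathbf u_a\mathbf v_a^T$ satisfies (3) with a factor two to spare. Its $r$-th and $(r+1)$-th singular values are $1$ and $0$, so the top singular projections are continuous at $M_0$. Thus all matrices sufficiently close to $M_0$ satisfy (3). Below, $\tau>0$ is sufficiently small.

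For part 1, note that any given column escapes (1a) with probability at least $1-d/n\ge1/2$. We also use $1-x\ge e^{-2x}$ on $[0,3/4]$.

*The accuracy term.* Take $B\subseteq I_1$ of size $\lceil\epsilon k\rceil\le2\epsilon k$, and let $M_1=M_0+\tau\mathbf 1_B\mathbf e_1^T$. Projecting onto the span of the $\mathbf u_a$ gives

$$\|M_1-(M_1)_r\|_F^2\le\tau^2|B|(1-|B|/k)\le(1-\epsilon)\|M_1-M_0\|_F^2.$$

So the output $M_0$ violates (2) on input $M_1$, while it is the only valid output on input $M_0$.

The two inputs give identical data if column 1 escapes (1a) and its list misses $B$. Therefore

$$2\delta\ge\tfrac12(1-|B|/m)^s\ge\tfrac12e^{-12\epsilon s/\kappa_U}.$$

Since $4\delta\le\sqrt\delta$, this yields $24s\ge\kappa_U\ln(1/\delta)/\epsilon$.

*The logarithmic term.* We use a missed-block argument in the manner of Candès and Tao (2010). Let $M=M_0+\tau\sum_a\mathbf u_a\mathbf g_a^T$, where the entries of the $\mathbf g_a$ are independent and uniform on $[0,1]$. This matrix has rank $r$, so it must be recovered exactly.

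Let $W$ count the pairs of a group and a block $I_a$ such that the list of the group misses the block. Suppose that $6s\le\kappa_U\ln(rh)$. Then $\mathbb EW=rh(1-k/m)^s\ge1$. The indicators have nonpositive covariances, because the groups are independent and $1-2k/m\le(1-k/m)^2$. Hence

$$\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{\mathbb EW}{1+\mathbb EW}\ge\frac12.$$

With probability at least $1/4$, some column $j$ therefore escapes (1a) and has a list that misses some $I_a$. The data are then independent of the $j$-th entry of $\mathbf g_a$, and exact recovery has probability zero. This contradicts $\delta\le1/16$, so $6s>\kappa_U\ln(rh)$. Adding the two bounds proves part 1.

With one common list, the data consist of $d$ uniform columns and $s$ independent uniform rows. Part 2 is thus part 1 applied to $M^T$ with $h=1$. ∎

### 4.3 Proof of Corollary 1

Almost surely $M_r$ is unique. Let $\mathcal U$ be the range of $L_0$, and let $\mathcal W$ be the projection of the range of $M_r$ onto $\mathcal U^\perp$. The law of $M$ is invariant under orthogonal maps of $\mathbb R^m$ that fix $\mathcal U$ pointwise. So, given its dimension, which is at most $r$, the space $\mathcal W$ is uniformly distributed in $\mathcal U^\perp$.

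The standard tail bound for random projections (Dasgupta and Gupta, 2003) gives $\|P_{\mathcal W}\mathbf e_i\|_2^2=O((r+t)/(m-r))$ with probability at least $1-e^{-t}$. The range of $M_r$ lies in $\mathcal U\oplus\mathcal W$, so

$$\|\bar U_{(i)}\|_2^2\le\mu r/m+\|P_{\mathcal W}\mathbf e_i\|_2^2.$$

The same argument applies to $\bar V$. A union bound with $t=\ln(2n/\delta)$ gives (3) with probability at least $1-\delta$, and Theorem 1 applies conditionally on $R$. ∎

## 5 Conclusion

We have determined, up to constants, how many full columns and how many entries per column are needed for relative-error completion when sampling is arbitrarily dependent across columns. The results are theoretical: we have not optimized the constants, and we report no experiments. We leave open whether the same budgets permit an output of rank exactly $r$, or a comparison with an arbitrary incoherent rank-$r$ matrix in place of $M_r$.

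## A Supplementary Analysis

### A.1 Supporting Theorems

**Lemma 3** (matrix Chernoff; Tropp, 2015, Theorem 5.1.1). *If $\mathbf z_1,\dots,\mathbf z_d\in\mathbb R^r$ are i.i.d., $\mathbb E\mathbf z_t\mathbf z_t^T=I$ and $\|\mathbf z_t\|_2^2\le\kappa$, then $\sum_t\mathbf z_t\mathbf z_t^T\succeq0.9dI$ with probability at least $1-re^{-d/(200\kappa)}$.*

**Lemma 4** (intrinsic matrix Bernstein; Tropp, 2015, Theorem 7.7.1). *Let $X_t$ be independent centered symmetric matrices with $\lambda_{\max}(X_t)\le L$ and $\sum_t\mathbb EX_t^2\preceq V$. Put $v=\|V\|_2$. For $u\ge\sqrt v+L/3$,*

$$\Pr\Big\{\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big\}\le\frac{4\operatorname{tr}V}v\exp\Big(\frac{-u^2/2}{v+Lu/3}\Big).$$

**Lemma 5** (Parrott, 1978). *If $\begin{pmatrix}B_{11}&B_{12}\end{pmatrix}$ and $\begin{pmatrix}B_{11}\\B_{21}\end{pmatrix}$ have spectral norm at most $\rho$, then so does $\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}$ for some $B_{22}$.*

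### A.2 Dominating a Sample Covariance

The covariance of the sampled noise can be far larger than its mean in some directions. We show that the excess is small in a weaker norm. For a matrix $E$ with $d$ columns, let

$$\|E\|_\diamond=\max\big\{\|EQ^{1/2}\|_F:\ Q\succeq0,\ Q_{tt}\le1\text{ for all }t\big\}.$$

This is a norm, and its square is subadditive over blocks of rows. It also satisfies

$$\|E_K\|_\diamond\le\|E\|_\diamond\le\sum_t\|E^{(t)}\|_2,\qquad\|BE\|_\diamond\le\|B\|_2\|E\|_\diamond,\qquad\|\operatorname{diag}(\mathbf w)\|_\diamond=\|\mathbf w\|_2.\tag{8}$$

The first inequality holds because zeroing the rows and columns of $Q$ outside $K$ preserves feasibility. The second is the triangle inequality over columns. The other two statements follow directly from the definition.

**Lemma 6.** *Let $\mathbf y_1,\dots,\mathbf y_d\in\mathbb R^k$ be independent with $\mathbb E\mathbf y_t\mathbf y_t^T\preceq I$. There are random weights $\omega_t\ge1$ such that*

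$$\sum_t\mathbf y_t\mathbf y_t^T/\omega_t\preceq1.1dI\quad\text{always},\qquad\mathbb E\sum_t(\omega_t-1)\le10k.$$

*Proof.* Start from $B_0=(d/10)I$, and set

$$H_t=B_{t-1}+I,\qquad\omega_t=1+\mathbf y_t^TH_t^{-1}\mathbf y_t,\qquad B_t=H_t-\mathbf y_t\mathbf y_t^T/\omega_t.$$

The Sherman–Morrison formula gives $B_t^{-1}=H_t^{-1}+H_t^{-1}\mathbf y_t\mathbf y_t^TH_t^{-1}\succ0$. Since $(x+1)^{-1}+(x+1)^{-2}\le x^{-1}$ for $x>0$,

$$\mathbb E[B_t^{-1}\mid\mathbf y_1,\dots,\mathbf y_{t-1}]\preceq H_t^{-1}+H_t^{-2}\preceq B_{t-1}^{-1}.$$

Thus $\mathbb E(\omega_t-1)\le\mathbb E\operatorname{tr}B_{t-1}^{-1}\le10k/d$, which gives the second claim. The first follows from $B_d\succ0$. ∎

**Lemma 7.** *Let $\Xi$ have $d$ independent columns $\xi_t$ with $\mathbb E\xi_t\xi_t^T\preceq S$. Then*

$$\mathbb E\min\big\{\|\Xi-Y\|_\diamond:\ YY^T\preceq\tfrac54dS\big\}\le64\sqrt{d\operatorname{tr}S}.$$

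*Proof.* The columns lie in the range of $S$ almost surely. We may therefore assume that $S=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k>0$. Let $G=S^{-1/2}\Xi$. For $b\ge0$ with $2^b\le k$, let $G_b$ be the block of rows with indices in $[2^b,2^{b+1})$.

Apply Lemma 6 to the stack of $G_0,\dots,G_b$, and call the weights $\omega_{b,t}$. Define

$$J_b=\{t:\omega_{a,t}>1.1\text{ for some }a\le b\},\qquad W_b=\sum_{t\in J_b}\omega_{b,t}.$$

The sets $J_b$ increase with $b$. Lemma 6 gives

$$\mathbb E|J_b|\le\sum_{a\le b}100\cdot2^{a+1}\le400\cdot2^b,\qquad\mathbb EW_b\le\mathbb E|J_b|+10\cdot2^{b+1}\le420\cdot2^b.$$

Moreover, the stack of $G_0,\dots,G_b$, restricted to the columns outside $J_b$, has spectral norm at most $\rho=1.1\sqrt d$.

We construct blocks $\tilde G_b$ that agree with $G_b$ outside the columns $J_b$ and whose stack $\tilde G$ has norm at most $\rho$. Take $\tilde G_0=(G_0)_{J_0^c}$. Suppose that the blocks before $b$ have been built. Since the $J_a$ increase, these blocks agree with $G$ outside $J_b$. Apply Lemma 5 with their stack as the first block row, and with the columns outside $J_b$ as the first block column. It supplies the entries of $\tilde G_b$ on $J_b$.

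Set $Y=S^{1/2}\tilde G$, so that $YY^T\preceq1.21dS$. We have $G_b-\tilde G_b=(G_b)_{J_b}-(\tilde G_b)_{J_b}$. Both $G_b\operatorname{diag}(\omega_{b,t}^{-1/2})$ and $\tilde G_b$ have spectral norm at most $\rho$, so (8) gives

$$\|G_b-\tilde G_b\|_\diamond\le\rho\sqrt{W_b}+\rho\sqrt{|J_b|}\le2\rho\sqrt{W_b}.$$

Since $\sum_b2^b\lambda_{2^b}\le2\operatorname{tr}S$, we conclude that

$$\mathbb E\|\Xi-Y\|_\diamond^2\le4\rho^2\sum_b\lambda_{2^b}\,\mathbb EW_b\le4096\,d\operatorname{tr}S.\qquad∎$$

### A.3 Proof of Lemma 1

Let $N=M-M_r$, $\sigma=\|N\|_F$, $S=NN^T$ and $F=\bar U\bar\Sigma$. Then $MM^T=FF^T+S$. The matrix built in step 1 of the algorithm is $FZ+\Xi$, where $Z$ and $\Xi$ have columns

$$\mathbf z_t=\bar V_{(j_t)}^T/\sqrt{p_{j_t}},\qquad\xi_t=N^{(j_t)}/\sqrt{p_{j_t}}.$$

These pairs are i.i.d., and

$$\mathbb E\mathbf z_t\mathbf z_t^T=I,\quad\|\mathbf z_t\|_2^2\le\kappa_V,\quad\mathbb E\xi_t\xi_t^T=S,\quad\mathbb E\xi_t\mathbf z_t^T=N\bar V=0,\quad\bar U^T\xi_t=0.$$

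Put $\theta=\sigma\sqrt{d/q}$, and call $t$ *heavy* if $\|\xi_t\|_2>\theta$. Let $\bar\Xi$, with columns $\bar\xi_t$, be $\Xi$ with its heavy columns set to zero.

**Step 1: the sample.** We claim that the following hold together with probability at least $1-4e^{-q}$:

- (a) At most $3q$ columns are heavy, and $\|\bar\Xi\|_F^2\le3d\sigma^2$.
- (b) $ZZ^T\succeq0.9dI$.
- (c) $\|\bar\Xi Z^T\|_F\le6\sigma\sqrt{\kappa_Vdq}$.
- (d) Some $Y$ satisfies $YY^T\preceq\frac54dS$ and $\|\bar\Xi-Y\|_\diamond\le68\sigma\sqrt{dq}$.

Lemma 3 gives (b) except with probability $e^{-q}$. The other claims are trivial if $\sigma=0$, so assume $\sigma>0$ for this step.

The sum $T=\sum_t\min(1,\|\xi_t\|_2^2/\theta^2)$ has independent terms in $[0,1]$ and mean at most $q$. Hence $\Pr(T>3q)\le e^{(e-1)q-3q}\le e^{-q}$, which gives (a).

For (c) and (d) we use Yurinskii's martingale argument. Let $g$ be a function of the sample that changes by at most $\|\bar\xi_t\|_2+\|\bar\xi_t'\|_2$ when the $t$-th draw is replaced by another one. Its Doob martingale differences are bounded in absolute value by $\|\bar\xi_t\|_2+\mathbb E\|\bar\xi_t\|_2\le2\theta$, and have conditional variance at most $4\sigma^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{(g-\mathbb Eg)/(2\theta)}\le e^{d\sigma^2/\theta^2}=e^q$. As $q\theta=\sigma\sqrt{dq}$, we obtain

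$$\Pr\{g>\mathbb Eg+4\sigma\sqrt{dq}\}\le e^{-q}.\tag{9}$$

Applying (9) to the minimum in Lemma 7, with $\bar\Xi$ in place of $\Xi$, gives (d).

Since $\mathbb E\xi_t\mathbf z_t^T=0$, we have

$$\|\mathbb E\bar\xi_t\mathbf z_t^T\|_F\le\sqrt{\kappa_V}\,\mathbb E\|\xi_t-\bar\xi_t\|_2\le\sqrt{\kappa_V}\,\sigma^2/\theta.$$

Adding the standard deviation of the sum gives

$$\mathbb E\|\bar\Xi Z^T\|_F\le d\sqrt{\kappa_V}\,\sigma^2/\theta+\sigma\sqrt{\kappa_Vd}\le2\sigma\sqrt{\kappa_Vdq}.$$

Now (9) with $g=\|\bar\Xi Z^T\|_F/\sqrt{\kappa_V}$ gives (c). From here on, fix a sample satisfying (a)–(d).

**Step 2: the convex program.** Consider any call to (5), and let $K$ be the set of columns not yet erased. Then $A=L+\Xi_K$, where $L=FZ_K$. At most $20q$ columns have been erased, so

$$Z_KZ_K^T\succeq(0.9d-20q\kappa_V)I\succeq0.8dI.\tag{10}$$

The projection $\Pi=Z_K^T(Z_KZ_K^T)^{-1}Z_K$ therefore has $\Pi_{tt}\le2\kappa_V/d$. Thus $(L,\bar U\bar U^T,\Pi)$ is feasible, with value $\|\Xi_K\|_F^2$.

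Let $(X,P,Q)$ be the computed point, $\hat f$ its value, and $f^*$ the minimum. Put

$$D=X-L,\qquad\Delta^2=\|D\|_F^2+\Gamma_Q(X^T).$$

Move a quarter of the way from the computed point to $(L,\bar U\bar U^T,\Pi)$. Convexity of $f-\frac12\|X\|_F^2$ gives

$$\hat f-\tfrac1d\|\Xi_K\|_F^2\le f^*\le\tfrac34\hat f+\tfrac14\|\Xi_K\|_F^2-\tfrac3{32}\|D\|_F^2.$$

Rearranging,

$$\|A-X\|_F^2+\tfrac38\|D\|_F^2+\tfrac14\Gamma_P(X)+\tfrac14\Gamma_Q(X^T)\le(1+4/d)\|\Xi_K\|_F^2.\tag{11}$$

Since $A-X=\Xi_K-D$, this is equivalent to

$$\tfrac{11}8\|D\|_F^2+\tfrac14\Gamma_P(X)+\tfrac14\Gamma_Q(X^T)\le2\langle\Xi_K,D\rangle+\tfrac4d\|\Xi_K\|_F^2.\tag{12}$$

We also need the following estimate:

$$\bar U^TE=0\quad\Longrightarrow\quad|\langle E,D\rangle|\le\sqrt{2\kappa_V/d}\,\|E\|_\diamond\,\Delta.\tag{13}$$

To prove it, note that the trace formula for $\Gamma$ gives

$$\Gamma_P(B)=\Gamma_P(BR)+\Gamma_P(B(I-R))\tag{14}$$

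for every orthogonal projection $R$, and likewise for $\Gamma_Q$. Let $X_2=(I-\bar U\bar U^T)X=(I-\bar U\bar U^T)D$. Its rows lie in the range of $Q$, and (14) gives

$$\operatorname{tr}(X_2Q^\dagger X_2^T)=\|X_2\|_F^2+\Gamma_Q(X_2^T)\le\Delta^2.$$

Hence $|\langle E,D\rangle|=|\langle E,X_2\rangle|\le\|EQ^{1/2}\|_F\Delta$. The diagonal constraint on $Q$ now yields (13).

**Step 3: erasing columns.** Let $H$ be the set of heavy columns in $K$. Suppose that $\|\Xi_H\|_F^2>3d\sigma^2$ at the start of a round. By (a), $\|\Xi_K\|_F^2\le2\|\Xi_H\|_F^2$. For $d\ge40$, inequality (11) then gives

$$\|A-X\|_F^2\le2.2\|\Xi_H\|_F^2,\qquad\Delta\le3\|\Xi_H\|_F.$$

By (8) and (a), $\|\Xi_H\|_\diamond\le\sqrt{3q}\,\|\Xi_H\|_F$. So (13) implies

$$\langle\Xi_H,A-X\rangle=\|\Xi_H\|_F^2-\langle\Xi_H,D\rangle\ge\big(1-3\sqrt{6\kappa_Vq/d}\big)\|\Xi_H\|_F^2\ge0.9\|\Xi_H\|_F^2.$$

Thus $\|(A-X)_H\|_F^2\ge0.81\|\Xi_H\|_F^2$, and the round erases a member of $H$ with probability at least $0.81/2.2>1/3$.

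Call a round successful if it erases a member of $H$, or if it starts with $\|\Xi_H\|_F^2\le3d\sigma^2$. Given the past, each round is successful with probability at least $1/3$. The probability of at most $3q$ successes in $20q$ rounds is therefore at most

$$e^{3q}\Big(1-\frac{1-e^{-1}}3\Big)^{20q}\le e^{-q}.$$

There are at most $3q$ heavy columns, and $\|\Xi_H\|_F$ never increases. Hence, except with probability $e^{-q}$, the final call to (5) has $\|\Xi_H\|_F^2\le3d\sigma^2$. In that case

$$\|\Xi_K\|_F^2\le6d\sigma^2,\qquad\sum_{t\in H}\|\xi_t\|_2\le3\sigma\sqrt{dq}.\tag{15}$$

**Step 4: from the sample to the whole matrix.** Consider the final call and assume (15). Put $\beta=101\sigma\sqrt{\kappa_Vq}$, and with $Y$ from (d) let

$$E=\Xi_K-Y_K=(\bar\Xi-Y)_K+\Xi_H.$$

The range of $Y$ lies in that of $S$, so $\bar U^TE=0$. By (d), (8) and (15), $\|E\|_\diamond\le71\sigma\sqrt{dq}$. Hence $|\langle E,D\rangle|\le\beta\Delta$ by (13), and $\|E\Pi\|_F\le\beta$ by the bound on the diagonal of $\Pi$.

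The matrix $\Xi_KZ_K^T$ arises from $\bar\Xi Z^T$ by deleting at most $20q$ terms of norm at most $\theta\sqrt{\kappa_V}$ and adding the terms in $H$. So (c) and (15) give $\|\Xi_KZ_K^T\|_F\le29\sigma\sqrt{\kappa_Vdq}$, and (10) gives $\|\Xi_K\Pi\|_F\le\beta$.

Let $X_\perp=X(I-\Pi)=D(I-\Pi)$. The three bounds involving $\beta$ show that

$$\langle Y_K,X_\perp\rangle=\langle\Xi_K-E,D\rangle-\langle(\Xi_K-E)\Pi,D\rangle\ge\langle\Xi_K,D\rangle-3\beta\Delta.\tag{16}$$

On the range of $P$ we have $\hat P^{-1}-I=(P^{-1}-I)/5$, so $\Gamma_{\hat P}=\Gamma_P/5$. By (4), for all $W$ and $B$,

$$\operatorname{tr}(W^T\hat PW)\ge2\langle W,B\rangle-\|B\|_F^2-\tfrac15\Gamma_P(B).$$

First take $(W,B)=(L,X\Pi)$. Since $dFF^T\preceq\frac54LL^T$ by (10), we get

$$d\operatorname{tr}\big((I-\hat P)FF^T\big)\le\tfrac54\|D\Pi\|_F^2+\tfrac14\Gamma_P(X\Pi).$$

Next take $(W,B)=(\frac45Y_K,X_\perp)$. Since $dS\succeq\frac45Y_KY_K^T$, we get

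$$d\operatorname{tr}(\hat PS)\ge2\langle Y_K,X_\perp\rangle-\tfrac54\|X_\perp\|_F^2-\tfrac14\Gamma_P(X_\perp).$$

Subtract the second inequality from the first, and then use (14), (16), (12) and (15):

$$\begin{aligned}d\Big(\sum_j\ell(\mathbf m_j)-\sigma^2\Big)&=d\operatorname{tr}\big((I-\hat P)FF^T\big)-d\operatorname{tr}(\hat PS)\\&\le\tfrac54\|D\|_F^2+\tfrac14\Gamma_P(X)-2\langle\Xi_K,D\rangle+6\beta\Delta\\&\le-\tfrac18\Delta^2+6\beta\Delta+24\sigma^2\\&\le72\beta^2+24\sigma^2.\end{aligned}$$

The last expression is $O(\kappa_Vq\sigma^2)$, and is at most $d\epsilon\sigma^2/3$ by (6). Steps 1 and 3 fail with total probability at most $5e^{-q}$. ∎

### A.4 Proof of Lemma 2

Write $\ell=\ell(\mathbf x)$ and $\mathbf w_*=\hat P^{1/2}\mathbf x$. Expanding both sides shows that

$$\|\mathbf x-\hat P^{1/2}\mathbf w\|_2^2+\mathbf w^T(I-\hat P)\mathbf w=\ell+\|\mathbf w-\mathbf w_*\|_2^2.\tag{17}$$

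For fixed $\mathbf w$ and a list $O$ of independent draws, $\mathbb E\Psi_O(\mathbf w)=\mathbf w_*$. Since $\|\phi_i\|_2^2=\hat P_{ii}\le5\kappa_U\pi_i$, its variance satisfies

$$\mathbb E\|\Psi_O(\mathbf w)-\mathbf w_*\|_2^2\le\frac{5\kappa_U}{|O|}\|\mathbf x-\hat P^{1/2}\mathbf w\|_2^2\le\frac{5\kappa_U}{|O|}\big(\ell+\|\mathbf w-\mathbf w_*\|_2^2\big).\tag{18}$$

**The initial point.** Let $s_0=|O_0|\ge s/2$, and define

$$B=I-\hat P+\frac1{s_0}\sum_{i\in O_0}\frac{\phi_i\phi_i^T}{\pi_i},\qquad\mathcal G=\{B\succeq I/2\}.$$

The matrix $I-B$ is a sum of independent centered terms $(\hat P-\phi_i\phi_i^T/\pi_i)/s_0$. Each has largest eigenvalue at most $v=5\kappa_U/s_0$, and their variances sum to at most $v\hat P$.

Raising the top eigenvalue of $\hat P$ to one gives a variance bound of norm $v$ and trace at most $6rv$. Lemma 4 with $u=1/2$, together with (6), yields

$$\Pr(\mathcal G^c)\le24re^{-1/(10v)}\le e^{-q}/h.$$

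The linear part of $\Psi_{O_0}$ is $I-B$. On $\mathcal G$, its fixed point is therefore unique and satisfies $B(\mathbf w_0-\mathbf w_*)=\Psi_{O_0}(\mathbf w_*)-\mathbf w_*$. By (18),

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf w_0-\mathbf w_*\|_2^2\big]\le20\kappa_U\ell/s_0.\tag{19}$$

If $\ell=0$, then (17)–(19) show that $\hat{\mathbf x}=\mathbf x$ almost surely on $\mathcal G$. Assume from now on that $\ell>0$.

**The iterates.** Put

$$\gamma_t=\frac{54\|\mathbf w_t-\mathbf w_*\|_2^2}{\epsilon\ell},\qquad\bar\gamma_t=\max(1,\gamma_t).$$

By (19) and (6), $\mathbb E[\mathbf 1_{\mathcal G}\bar\gamma_0]\le2$. Each later list has length at least a large constant times $\kappa_U/\epsilon$. Writing $\mathbb E_{t-1}$ for expectation given $O_0,\dots,O_{t-1}$, we get $\mathbb E_{t-1}\gamma_t\le\bar\gamma_{t-1}/64$ from (18). Consequently,

$$\mathbb E_{t-1}\big[\bar\gamma_t\mathbf 1_{\{\gamma_t>1\}}\big]\le\bar\gamma_{t-1}/64,\qquad\mathbb E_{t-1}\bar\gamma_t\le2\bar\gamma_{t-1}.\tag{20}$$

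Let $\gamma$ be the median of $\gamma_1,\dots,\gamma_{2q-1}$. At least $q$ of these values are at least $\gamma$, so

$$(\gamma-1)_+\le\sum_{\mathcal T\subseteq[2q-1],\ |\mathcal T|=q}\bar\gamma_{\max\mathcal T}\prod_{t\in\mathcal T}\mathbf 1_{\{\gamma_t>1\}}.$$

For each $\mathcal T$, apply (20) backwards from time $\max\mathcal T$. The first bound is used $q$ times and the second at most $q-1$ times. The event $\mathcal G$ is determined by $O_0$, so

$$\mathbb E\big[\mathbf 1_{\mathcal G}(\gamma-1)_+\big]\le4^q\cdot64^{-q}\cdot2^{q-1}\cdot2=8^{-q}\le e^{-q}.\tag{21}$$

**The selected iterate.** Let $\varrho^2=\gamma\epsilon\ell/54$. At least $q$ iterates lie within $\varrho$ of $\mathbf w_*$, so the radius selected by the algorithm is at most $2\varrho$. Any two sets of $q$ indices out of $2q-1$ intersect, and hence $\|\hat{\mathbf w}-\mathbf w_*\|_2\le3\varrho$. By (17),

$$\|\mathbf x-\hat{\mathbf x}\|_2^2\le\ell+9\varrho^2=\ell+\frac\epsilon6\gamma\ell.$$

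Combining this with (21) proves the lemma. ∎
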